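# Decision Making with Unbounded Loss Functions of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the failure probability of a decision policy can decay when the loss functions are unbounded and their *scale is unknown*. For losses dominated by a function with bounded exponential Orlicz expectation of order $p<1$, Fozunbal and Kalker proved a bound with decay exponent $p/(2+p)$. We show that the largest exponent for which any policy satisfies a bound of that form is $(1+p)/2$. This follows from an exact trade-off between the accuracy of a policy on bounded losses and its decay under heavy tails. Discarding the largest observations and then minimizing the empirical risk attains the trade-off, including its constant, for Weibull, lognormal, and polynomial tails at once. A second policy is asymptotically optimal for each individual distribution. We apply the results to the method of moments, system identification, and maximum likelihood estimation.

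## 1 Introduction

A decision policy uses a sequence of observations to choose an action whose risk should be within $\varepsilon$ of the minimum. It can be judged by the accuracy that it reaches with $n$ observations, and by how fast its failure probability decays when $\varepsilon$ is fixed. For bounded loss functions of finite VC-dimension, empirical risk minimization (ERM) does well on both counts. Its accuracy is of order $c/\sqrt n$, where $c$ is the bound on the losses, and its failure probability is exponentially small in $n$. It does not need to know $c$.

Fozunbal and Kalker [1] studied unbounded losses with a *dominating function* whose exponential Orlicz expectation of order $p$ is at most $\rho$. For classes of finite VC-dimension, they bounded the failure probability of ERM by a polynomial in $n$ times

$$\exp\{-(n\varepsilon^2/C\rho^2)^q\}, \tag{1}$$

with *decay exponent* $q=p/(2+p)$. Since ERM has no parameters, one policy satisfies (1) for all $\rho$ and $\varepsilon$. For $p<1$, Adamczak's inequality [2] raises the exponent of ERM to $p$, up to a logarithmic factor. ERM can do no better, because one observation of size proportional to $n$ can mislead it [3].

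Other policies do better when they are given more information. Trimmed means have sub-Gaussian deviations at a confidence level fixed in advance [4], [5], [6], and optimal estimators of a mean are available under a known moment bound [7]. Without such information, something is lost. Devroye, Lerasle, Lugosi, and Oliveira [8] showed that no estimator is sub-Gaussian over a growing range of confidence levels when the variance is completely unknown. The closest work to ours is that of Kagrecha, Nair, and Jagannathan [9], who build on [10]. They proved that a policy that is consistent over all heavy-tailed instances cannot have decay exponent one, while every exponent below one is attainable. That result does not determine how much accuracy a given exponent costs. A trade-off of similar spirit, between minimax and distribution-dependent rates in a different learning problem, is found up to constants in [11].

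In this work we determine this cost exactly. We say that a policy has *resolution* $b_n$ if it reaches accuracy $cb_n$ whenever the losses happen to be bounded by $c$, for every $c$. Among such policies, the best failure probability that can be guaranteed under the Orlicz condition is

$$\exp\Big\{-(1+o(1))\,n\Big(\frac{\varepsilon}{p\rho}\Big)^{p}\Big(\frac{b_n}{1-p}\Big)^{1-p}\Big\}.$$

The lower bound holds for every policy in a problem with two actions. The upper bound holds for every class of finite VC-dimension. It is attained by ERM after the deletion of about $nb_n$ observations, a rule that uses none of $p$, $\rho$, and $\varepsilon$.

It follows that the best exponent in (1), over all policies, is $(1+p)/2$. For $p=1/2$, the exponent of [1] is $1/5$, that of ERM is $1/2$, and the optimum is $3/4$. Thus the observation in [1] that the exponent is smaller than one remains true for every policy when $p<1$. We also go beyond the worst case. For each class of loss functions we construct one policy that matches every competitor of essentially the same resolution at every distribution.

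## 2 Analytical Setup

Let the *observation space* $\mathcal O$ be a Borel subset of a Euclidean space, and let the *action space* $\mathcal G$ be a compact subset of a Euclidean space. Let $Q\colon\mathcal O\times\mathcal G\to[0,\infty)$ be a lower semicontinuous loss function, and write $Q_g=Q(\cdot,g)$. The decision-maker knows a finite measurable *dominating function* $M$, so that $Q_g\le M$ for every $g$. The level sets $\{Q_g\ge t\}$, for $g\in\mathcal G$ and $t>0$, have VC-dimension at most $d$, where $1\le d<\infty$. As is customary, suprema, selections, and events defined through $\mathcal G$ are assumed to be measurable.

In the model of [1], the state of the system and the uncertain parameters matter only through the law $P$ of an observation. We therefore take $o_1,\dots,o_n$ to be i.i.d. with law $P$. We write $Pf=\int f\,dP$ and denote the empirical measure by $P_n$. When $PM<\infty$, the *risk* and the *solution set* are

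$$J_P(g)=PQ_g,\qquad \mathrm S(P,\varepsilon)=\{g: J_P(g)\le \inf J_P+\varepsilon\}.$$

A *decision policy* $\boldsymbol A=(A_n)$ is a sequence of possibly randomized rules $A_n\colon\mathcal O^n\to\mathcal G$. Its failure probability is

$$\beta_n(\boldsymbol A,P,\varepsilon)=P^n\big(A_n\notin \mathrm S(P,\varepsilon)\big).$$

For a collection $\mathscr P$ of laws, $\beta_n(\boldsymbol A,\mathscr P,\varepsilon)$ denotes the supremum over $P\in\mathscr P$.

**Example 2.1 (Sign test).** *Let $\mathcal O=\mathbb R$, $\mathcal G=\{0,1\}$, $Q(o,0)=o_+$, $Q(o,1)=(-o)_+$, and $M(o)=|o|$. Then $J_P(0)-J_P(1)$ is the mean of $P$, so the task is to decide the sign of the mean.*

Throughout, $(b_n)$ is a positive sequence with

$$b_n\to0,\qquad \sqrt n\,b_n\to\infty. \tag{2}$$

**Definition 2.1 (Resolution).** *A policy $\boldsymbol A$ has* resolution $(b_n)$ *if*

$$\alpha_n\triangleq\sup_{c>0}\ \sup_{P:\,P(M\le c)=1}\beta_n(\boldsymbol A,P,cb_n)\longrightarrow0 .$$

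This condition involves bounded losses only, and it asks for no rate in $\alpha_n$. ERM has every resolution that satisfies (2). The next definition describes the heavy tails under which we measure decay.

**Definition 2.2 (Tail order).** *Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\psi(0)=0$. Put*

$$\mathscr P_{\psi,\rho}=\{P:P\psi(M/\rho)\le1\},\qquad \Lambda(t)=\ln\frac{\psi(t)}{t}.$$

*We say that $\psi$ has* order $p\in[0,1)$ *if $\Lambda(t)$ is nondecreasing and $\Lambda(t)/t$ is nonincreasing for large $t$, and if, as $t\to\infty$,*

$$\Lambda(t)\to\infty,\qquad \Lambda(at)/\Lambda(t)\to a^p\quad\text{for every }a>0. \tag{3}$$

By monotonicity, the convergence in (3) is uniform for $a$ in compact subsets of $(0,\infty)$. Since $p<1$, we also have $\Lambda(t)/t\to0$.

**Example 2.2 (Weibull, lognormal, and polynomial tails).** *For $0<p<1$, the function $\psi_p(t)=e^{t^p}-1$ of [1] has order $p$, with $\Lambda(t)\sim t^p$. The functions $e^{\ln^2(1+t)}-1$ and $t^r$, $r>1$, have order zero.*

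Finally, we set

$$\kappa_p=p^{-p}(1-p)^{-(1-p)},\quad \kappa_0=1,\qquad r_n=nb_n\Lambda(1/b_n).$$

## 3 Trimmed Empirical Risk Minimization

Order the observations as $o_{(1)},\dots,o_{(n)}$ so that $M_{(i)}=M(o_{(i)})$ is nonincreasing, with ties broken by index. The *trimmed ERM rule* $T_k$ minimizes

$$\hat J_k(g)=\frac1n\sum_{i>k}Q(o_{(i)},g).$$

The same observations are deleted for all actions, so $T_k$ solves one ordinary ERM problem. For $c>0$, define

$$D_c=\sup_g|(P_n-P)(Q_g\wedge c)|,\qquad U_{k,c}=\frac1n\sum_{i>k}(M_{(i)}-c)_+,$$

$$R_{k,c}=2D_c+\frac{ck}{n}+P(M-c)_++U_{k,c}.$$

**Lemma 3.1.** *The numbers $\hat J_k(g)-J_P(g)$, $g\in\mathcal G$, lie in an interval of length $R_{k,c}$ that contains zero. In particular, $T_k\in\mathrm S(P,R_{k,c})$.*

*Proof.* We have $0\le Q_g-Q_g\wedge c\le(M-c)_+$. Hence

$$\hat J_k(g)\le P_n(Q_g\wedge c)+U_{k,c}\le J_P(g)+D_c+U_{k,c},$$

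$$\hat J_k(g)\ge P_n(Q_g\wedge c)-ck/n\ge J_P(g)-P(M-c)_+-D_c-ck/n.\qquad\square$$

We use two standard facts. First, for a class of subsets of a set $V$ with VC-dimension at most $d$,

$$\mathbb E\sup|P_n-P|\le C_0\sqrt{dP(V)/n}, \tag{4}$$

where $C_0$ is absolute [12, Thms. 2.6.7 and 2.14.1]. Integration over the levels gives

$$\mathbb ED_c\le C_0\sqrt{d/n}\int_0^c\sqrt{P(M\ge t)}\,dt\le C_0c\sqrt{d/n}. \tag{5}$$

Second, Bousquet's inequality [13, Thm. 12.5] shows that, with probability at least $1-e^{-x}$ and for an absolute constant $C_1$,

$$D_c\le C_1\Big(\mathbb ED_c+\sqrt{xP(M\wedge c)^2/n}+cx/n\Big). \tag{6}$$

### 3.1 Large observations

After trimming, an error of constant size requires more than $k$ large observations. The next lemma finds the least costly way for them to occur. Its last step is the sharp form of Stechkin's inequality [14, Thm. 2.5].

**Lemma 3.2.** *Let $\psi$ have order $p$, and let $a,\delta,\rho>0$. There is a constant $c$ such that, whenever $k=k_n\to\infty$ and $k/n\to0$,*

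$$\sup_{P\in\mathscr P_{\psi,\rho}}P^n(R_{k,c}>a+\delta)\le\exp\big\{-\big(\kappa_p(a/\rho)^p-o(1)\big)\,k\Lambda(n/k)\big\}.$$

*Proof.* By scaling, take $\rho=1$. Put $s=n/k$. Choose $c$ so that the monotonicity conditions of Definition 2.2 hold on $[c,\infty)$, $\Lambda(c)>0$, and $e^{-\Lambda(c)/2}\le\delta/8$. Then

$$\int_{M>c}Me^{\Lambda(M)/2}\,dP=\int_{M>c}\psi(M)e^{-\Lambda(M)/2}\,dP\le\delta/8. \tag{7}$$

Thus $P(M-c)_++ck/n\le\delta/4$ for large $n$. By (5) and (6), the event $2D_c>\delta/2$ has probability exponentially small in $n$. This is negligible, since $k\Lambda(s)=o(n)$. It remains to consider the event $U_{k,c}>a+\delta/4$.

Fix $\eta>0$ so small that $\delta\eta^{p-1}/16>\kappa_pa^p$. Let $Y=M\,\mathrm I(c<M\le\eta s)$ and $\lambda=\Lambda(\eta s)/(2\eta s)$. Where $Y>0$, we have $\lambda Y\le\Lambda(M)/2$. By (7),

$$Pe^{\lambda Y}\le1+\lambda P(Ye^{\lambda Y})\le1+\lambda\delta/8 .$$

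Markov's inequality now gives

$$P^n(P_nY>\delta/4)\le e^{-n\lambda\delta/8}=\exp\{-(\delta\eta^{p-1}/16+o(1))\,k\Lambda(s)\},$$

which is negligible as well.

Let $m$ be the number of observations with $M>\eta s$, and put $x_i=M_{(i)}/s$. If $U_{k,c}>a+\delta/4$ and $P_nY\le\delta/4$, then

$$m>k,\qquad\sum_{k<i\le m}x_i>ka. \tag{8}$$

The variable $W=\sum_{i\le m}\Lambda(M_{(i)})$ satisfies

$$\mathbb Ee^W\le\Big(1+\int_{M>\eta s}\frac{\psi(M)}{M}\,dP\Big)^n\le e^{k/\eta}.$$

Since $k/\eta=o(k\Lambda(s))$, it suffices to show that (8) implies $W\ge(1-o(1))\kappa_pa^pk\Lambda(s)$.

Fix $H>\eta$ with $H^p\ge\kappa_pa^p$, and let $y_i=x_i\wedge H$. Uniform convergence in (3) on $[\eta,H]$ gives $W\ge(1-o(1))\Lambda(s)\sum_{i\le m}y_i^p$. Put $y=y_{k+1}$. If $y=H$, the sum is at least $kH^p$. Otherwise $y_i=x_i\le y$ for $i>k$, and (8) gives

$$\sum_{i\le m}y_i^p\ge k\,(y^p+ay^{p-1})\ge k\kappa_pa^p .$$

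The last step is the arithmetic-geometric mean inequality with weights $1-p$ and $p$. It is immediate when $p=0$. □

### 3.2 Change of measure

A policy that has a resolution must respond to large observations, because they may be typical of a bounded distribution. Bahadur's change of measure [15], which also underlies [9] and [10], turns this into a lower bound. We write $\mathrm{KL}$ for relative entropy.

**Lemma 3.3.** *Let $\boldsymbol A$ have resolution $(b_n)$, and let $\alpha_n<1$. Suppose that $P'(M\le c)=1$ and that $\mathrm S(P',cb_n)$ is disjoint from $\mathrm S(P,\varepsilon)$. Then*

$$e^{-n\mathrm{KL}(P'\|P)}\le2\,\beta_n(\boldsymbol A,P,\varepsilon)^{1-\alpha_n}.$$

*Proof.* The event $A_n\notin\mathrm S(P,\varepsilon)$ has probability $\beta=\beta_n(\boldsymbol A,P,\varepsilon)$ under $P$, and probability $v\ge1-\alpha_n$ under $P'$. By the data processing inequality,

$$n\mathrm{KL}(P'\|P)\ge v\ln\frac v\beta+(1-v)\ln\frac{1-v}{1-\beta}\ge(1-\alpha_n)\ln\frac1\beta-\ln2.\qquad\square$$

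**Lemma 3.4.** *Let $\psi$ have order $p$, and let $u,\tau,\rho>0$. Let $z_0,z_n\in\mathcal O$ satisfy $w\triangleq1-\psi(M(z_0)/\rho)>0$ and $M(z_n)=\tau/b_n$. For large $n$, let $P$ and $P'$ be the laws on $\{z_0,z_n\}$ with*

$$P\{z_n\}=\frac{w}{\psi(\tau/(\rho b_n))},\qquad P'\{z_n\}=ub_n .$$

*Then $P\in\mathscr P_{\psi,\rho}$ and $P\{z_n\}=o(b_n)$. If $\mathrm S(P',\tau)$ and $\mathrm S(P,\varepsilon)$ are disjoint for large $n$, then every policy with resolution $(b_n)$ satisfies*

$$\beta_n(\boldsymbol A,\mathscr P_{\psi,\rho},\varepsilon)\ge\exp\{-(u(\tau/\rho)^p+o(1))\,r_n\}.$$

*Proof.* We have $P\psi(M/\rho)\le(1-w)+w=1$, and

$$\frac{P'\{z_n\}}{P\{z_n\}}=\frac{u\tau}{w\rho}\,e^{\Lambda(\tau/(\rho b_n))}\to\infty .$$

So $z_0$ makes a negative contribution to the relative entropy, and (3) gives

$$n\mathrm{KL}(P'\|P)\le nub_n\big(\Lambda(\tau/(\rho b_n))+O(1)\big)=(u(\tau/\rho)^p+o(1))\,r_n .$$

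Apply Lemma 3.3 with $c=\tau/b_n$, and note that $r_n\to\infty$. □

### 3.3 Optimal decay

The bounds of the last two subsections match, which gives the main result.

**Theorem 3.1.** *Let $(b_n)$ satisfy (2). For large $n$, put $k_n=\lfloor nb_n-n^{3/4}b_n^{1/2}\rfloor$, and let $\boldsymbol T=(T_{k_n})$.*

1. *The policy $\boldsymbol T$ has resolution $(b_n)$. For every $\psi$ of order $p\in[0,1)$ and all $\rho,\varepsilon>0$,*

$$\beta_n(\boldsymbol T,\mathscr P_{\psi,\rho},\varepsilon)\le\exp\{-(\kappa_p(\varepsilon/\rho)^p-o(1))\,r_n\}.$$

2. *In the sign test, if $\psi$ has order $p$ and $\psi(\varepsilon/\rho)<1$, then every policy $\boldsymbol A$ with resolution $(b_n)$ satisfies*

$$\beta_n(\boldsymbol A,\mathscr P_{\psi,\rho},\varepsilon)\ge\exp\{-(\kappa_p(\varepsilon/\rho)^p+o(1))\,r_n\}.$$

*Proof.* If $P(M\le c)=1$, then almost surely

$$R_{k_n,c}\le2D_c+cb_n-cn^{-1/4}b_n^{1/2}.$$

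By (5) and Markov's inequality, this exceeds $cb_n$ with probability at most $2C_0\sqrt d\,(\sqrt n\,b_n)^{-1/2}$, which tends to zero. Lemma 3.1 therefore gives the resolution. Moreover, $k_n\sim nb_n$, so $k_n\Lambda(n/k_n)\sim r_n$. The first assertion follows from Lemmas 3.1 and 3.2, with $\delta=\varepsilon-a$ and $a\uparrow\varepsilon$.

For the second assertion, fix $u>1$ and $a>\varepsilon$ with $\psi(a/\rho)<1$. Use Lemma 3.4 with

$$z_0=-a,\qquad\tau=\frac a{u-1},\qquad z_n=\frac{\tau}{b_n}.$$

The mean of $P$ tends to $-a$, so $\mathrm S(P,\varepsilon)=\{0\}$ for large $n$. The mean of $P'$ exceeds $u\tau-a=\tau$, so $\mathrm S(P',\tau)=\{1\}$. We obtain the lower bound with the constant $u(u-1)^{-p}(a/\rho)^p$. Now let $a\downarrow\varepsilon$ and use $\inf_{u>1}u(u-1)^{-p}=\kappa_p$. The infimum is attained at $u=1/(1-p)$ when $p>0$, and is approached as $u\downarrow1$ when $p=0$. □

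The policy $\boldsymbol T$ depends on $(b_n)$ alone, so it is optimal for all tails, scales, and accuracies simultaneously. At resolution $b_n=n^{-\theta}$, with $0<\theta<1/2$, the best decay exponent for $\psi_p$ is $1-\theta(1-p)$. Under a moment of order $r>1$, the best failure probability is $\exp\{-(r-1+o(1))\,nb_n\ln(1/b_n)\}$.

A bound of the form (1) forces the resolution to be nearly $n^{-1/2}$. This leads to the following answer to the question of how far the main theorem of [1] can be improved.

**Theorem 3.2.** *Let $0<p\le1$.*

1. *There is a constant $C$, depending only on $p$, such that $\boldsymbol T=(T_{\lceil\sqrt n\rceil})$ satisfies*

$$\beta_n(\boldsymbol T,\mathscr P_{\psi_p,\rho},\varepsilon)\le2\exp\Big\{-\Big(\frac{n\varepsilon^2}{C\rho^2}\Big)^{(1+p)/2}\Big\}\quad\text{whenever}\quad\frac{n\varepsilon^2}{\rho^2}\ge C\big(d+\ln^{2/p}(en)\big).$$

2. *Let $p<1$ and $C,q>0$. Suppose that a policy for the sign test satisfies*

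$$\beta_n(\boldsymbol A,\mathscr P_{\psi_p,\rho},\varepsilon)\le Cn^C\exp\Big\{-\Big(\frac{n\varepsilon^2}{C\rho^2}\Big)^{q}\Big\}$$

*for all $n,\rho,\varepsilon$ with $n\varepsilon^2/\rho^2\ge C\ln^C(en)$. Then $q\le(1+p)/2$.*

*Proof.* For the first assertion, take $\rho=1$, so that $Pe^{M^p}\le2$. The symbol $\lesssim$ hides constants that depend only on $p$. Given $1\le k\le n$ and $0<x\le n$, put $v=\max(k,x)$ and $c=(2\ln(en/v))^{1/p}$. We claim that, with probability at least $1-2e^{-x}$,

$$R_{k,c}\lesssim\sqrt{\frac{d+x}n}+\frac kn\Big(\ln\frac{en}k+\frac xk\Big)^{1/p}. \tag{9}$$

The term $ck/n$ is within this bound. So is

$$P(M-c)_+\le\sqrt{PM^2\,P(M>c)}\lesssim v/n .$$

Since $cx/n\lesssim\sqrt{x/n}$, (5) and (6) give $D_c\lesssim\sqrt{(d+x)/n}$ with probability at least $1-e^{-x}$.

For the last term, let $W=\sum_iM_{(i)}^p\,\mathrm I(M_{(i)}>c)$. Then $\mathbb Ee^{W/2}\le(1+2e^{-c^p/2})^n\le e^v$, so $W\le4v$ with probability at least $1-e^{-x}$. If $U_{k,c}>0$, then $kM_{(k+1)}^p\le W$, and hence

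$$nU_{k,c}\le M_{(k+1)}^{1-p}\,W\le k(W/k)^{1/p}.$$

This proves (9).

No risk exceeds $PM\lesssim1$. For large $C$, we may therefore assume that $\gamma=\varepsilon/\sqrt C\le1$. Take $k=\lceil\sqrt n\rceil$ and $x=(n\gamma^2)^{(1+p)/2}$. By hypothesis $n\gamma^2\ge d+\ln^{2/p}(en)$, so $x\le n\gamma^2\le n$, and

$$\sqrt{\frac{d+x}n}\le2\gamma,\qquad\frac kn\ln^{1/p}(en)\le2\gamma,\qquad\frac kn\Big(\frac xk\Big)^{1/p}\le\gamma^{(1+p)/p}\le\gamma .$$

Thus (9) gives $R_{k,c}\le\varepsilon$ when $C$ is large, and Lemma 3.1 completes the first assertion.

For the second assertion, a law with $P(M\le c)=1$ belongs to $\mathscr P_{\psi_p,\rho}$ for $\rho=c(\ln2)^{-1/p}$. Hence $\boldsymbol A$ has resolution $b_n=n^{-1/2}\ln^N(en)$ for a large constant $N$. Fix $\varepsilon,\rho$ with $\psi_p(\varepsilon/\rho)<1$. Theorem 3.1 gives

$$n^q=O(r_n)=O\big(n^{(1+p)/2}\ln^{N(1-p)}n\big),$$

so $q\le(1+p)/2$. □

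In terms of *sample complexity*, confidence $1-\beta$ is reached as soon as

$$n\ge\frac{C\rho^2}{\varepsilon^2}\Big(d+\ln^{2/p}(en)+\ln^{2/(1+p)}\frac2\beta\Big).$$

In [1, Eq. (31)], both $d$ and $\ln(1/\beta)$ appear with the power $1+2/p$.

The remaining gap to exponent one is the price of not knowing the scale. If $\psi$, $\rho$, and $\varepsilon$ are known, one can fix $c$ so that $P(M-c)_+\le\varepsilon/2$ on $\mathscr P_{\psi,\rho}$ and minimize $P_n(Q_g\wedge c)$. By (5) and (6), this policy has exponent one. By Theorem 3.1, in the sign test it has no resolution at all.

### 3.4 Individual distributions

Theorem 3.1 concerns the worst case. For a particular class of losses and a particular law, trimming need not be the best use of a given resolution. We now describe a policy that is optimal in this stronger sense.

For large $n$, put $L=\ln(1/b_n)$, $K=\lceil Lnb_n\rceil$, and $\hat c=M_{(1)}$. Let

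$$F=\Big\{g:P_nQ_g\le\min_{g'}P_nQ_{g'}+(1+7/L)\,b_n\hat c\Big\}.$$

The *guarded ERM policy* $\boldsymbol B$ minimizes $\hat J_K$ over $F$. The constraint secures the resolution, and the more heavily trimmed risk selects among the actions that satisfy it.

**Theorem 3.3.** *The policy $\boldsymbol B$ has resolution $(1+o(1))b_n$. Let $\boldsymbol A$ be any policy with resolution $(b_n)$. Let $\psi$ have order $p$, and let $\rho>0$ and $0<\varepsilon_0<\varepsilon$. There is a positive sequence $\xi_n\to0$ such that, for all large $n$ and every $P\in\mathscr P_{\psi,\rho}$,*

$$\beta_n(\boldsymbol B,P,\varepsilon)\le e^{\xi_nr_n}\,\beta_n(\boldsymbol A,P,\varepsilon_0)^{1-\xi_n}+e^{-r_n/\xi_n}. \tag{10}$$

*In particular, for each such $P$,*

$$\liminf_{n\to\infty}\frac{-\ln\beta_n(\boldsymbol B,P,\varepsilon)}{r_n}\ge\liminf_{n\to\infty}\frac{-\ln\beta_n(\boldsymbol A,P,\varepsilon_0)}{r_n}.$$

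The proof combines sample compression [16] with Csiszár's conditioning argument [17].

*Proof.* Write $b=b_n$. We have $L\to\infty$ and $Lb\to0$, and for large $n$ also $L\le\ln n$ and $nb\ge\sqrt n$. If $P(M\le c)=1$, every action in $F$ has excess risk at most $(1+7/L)bc+2D_c$. The claim about the resolution follows as in Theorem 3.1.

*Step 1: reduction to one event.* Let $\delta=\min(\varepsilon_0,\varepsilon-\varepsilon_0)/3$. For every fixed $N$, monotonicity of $\Lambda(t)/t$ gives, for large $n$,

$$K\Lambda(n/K)\ge Nnb\,\Lambda(1/(Nb))\sim N^{1-p}r_n .$$

So $K\Lambda(n/K)/r_n\to\infty$. By Lemma 3.2, there is a constant $c_0$ such that the event $R_{K,c_0}>\delta$ is covered by the last term of (10). Outside this event, for all $g$,

$$|\hat J_K(g)-J_P(g)|\le\delta,\qquad0\le P_nQ_g-\hat J_K(g)\le\frac{\hat cK}n,\qquad P_nM\le c_0+\delta+\frac{\hat cK}n .$$

If $F$ meets $\mathrm S(P,\varepsilon_0)$, then the excess risk of $B_n$ is at most $\varepsilon_0+2\delta\le\varepsilon$. This is the case when $\hat cK/n\le\delta$, because the ERM action lies in $F$ and then has excess risk at most $3\delta$. If instead $\hat cK/n>\delta$, then

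$$P_nM\le(2+c_0/\delta)\,\hat cK/n\le L^2b\hat c$$

for large $n$. It therefore suffices to bound the probability of

$$E=\big\{\hat c>0,\ \ P_nM\le L^2b\hat c,\ \ F\cap\mathrm S(P,\varepsilon_0)=\emptyset\big\}.$$

*Step 2: compression.* Fix a sample in $E$. Let $t_j=2^{-j}\hat c$ and $\ell=\lceil\log_2(L/b)\rceil$. For $1\le j\le\ell$, consider the $n_j\ge1$ observations with $M>t_j$. Apply (4) to their empirical measure. It provides a list of $m_0=\lceil C_0^2dL^6\rceil$ of them, with repetitions allowed, whose empirical measure $\mu_j$ agrees with theirs within $L^{-3}$ on every level set. Put

$$\bar J(g)=\sum_{j=1}^{\ell}\frac{n_j}n\int_{t_j}^{t_{j-1}}\mu_j(Q_g\ge t)\,dt .$$

For $t>t_j$ we have $\{Q_g\ge t\}\subseteq\{M>t_j\}$. Also, $\sum_jt_j\mathrm I(M>t_j)\le2M$. Hence

$$|\bar J(g)-P_nQ_g|\le t_\ell+2L^{-3}P_nM\le3b\hat c/L .$$

The function $\bar J$ is lower semicontinuous. Let $g_0$ be a minimizer, selected by a fixed rule. Its empirical risk is within $6b\hat c/L$ of the minimum. By the definition of $E$,

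$$P_n(Q_g-Q_{g_0})>(1+1/L)\,b\hat c\qquad\text{for all }g\in\mathrm S(P,\varepsilon_0). \tag{11}$$

Let the *description* of the sample consist of the counts $n_j$, the indices in the $\ell$ lists, and an index at which $M$ is largest. It has $m=1+\ell(m_0+1)=O(\ln^7n)$ entries in $\{1,\dots,n\}$. Together with the observations at the listed indices, it determines $\hat c$ and $g_0$.

*Step 3: conditioning.* Fix a description and a set $I$ of $m$ indices that contains the listed ones. Condition on the observations indexed by $I$. This fixes the values $c$ and $g_0$ that the description assigns to $\hat c$ and to the minimizer, and we may assume that $c>0$. The other $n-m$ observations remain i.i.d. with law $P$. Let $\nu$ be their empirical measure.

For large $n$ we have $m\le nb/L$. If the sample lies in $E$ and has this description, each index in $I$ contributes at most $c/n$ to the left side of (11). So the remaining observations belong to the event

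$$E'=\big\{\nu(M\le c)=1,\ \ \nu(Q_g-Q_{g_0})>bc\ \text{ for all }g\in\mathrm S(P,\varepsilon_0)\big\}.$$

Suppose that $P^{n-m}(E')>0$, and let $\Pi=P^{n-m}(\cdot\mid E')$. By symmetry, all marginals of $\Pi$ equal $P'=\mathbb E_\Pi\nu$. Averaging preserves the conditions that define $E'$. Therefore $P'(M\le c)=1$, and $\mathrm S(P',bc)$ is disjoint from $\mathrm S(P,\varepsilon_0)$. Moreover,

$$-\ln P^{n-m}(E')=\mathrm{KL}(\Pi\|P^{n-m})=\mathrm{KL}(\Pi\|(P')^{n-m})+(n-m)\mathrm{KL}(P'\|P).$$

The first term on the right is nonnegative, and Lemma 3.3 bounds the second from below. We integrate over the observations in $I$ and sum over the descriptions to get

$$P^n(E)\le2n^m\,\beta_n(\boldsymbol A,P,\varepsilon_0)^{(1-\alpha_n)(1-m/n)} .$$

Since $m\ln n=o(r_n)$, this proves (10). □

The competitor in Theorem 3.3 may be designed for the particular $P$ at which it is compared. Thus, once a resolution is required, even knowledge of $P$ brings no gain at the speed $r_n$, apart from the arbitrarily small slack in resolution and accuracy.

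## 4 Applications

We revisit the three applications of [1]. In each of them, the law of the observations is now restricted only by the Orlicz condition.

### 4.1 Method of moments

Let $\mathcal O=\mathbb R^l$, $\phi(x)=(|x_1|^m,\dots,|x_l|^m)$, and $M=\|\phi\|$. The parameter to be estimated is $h(P)=P\phi$. Here we replace $\mathrm S(P,\varepsilon)$ by the closed Euclidean ball of radius $\varepsilon$ about $h(P)$, both in $\beta_n$ and in Definition 2.1. The proofs of Lemmas 3.3 and 3.4 are unchanged.

Consider the estimator $\hat h=n^{-1}\sum_{i>k}\phi(o_{(i)})$. For unit vectors $g$, let $Q_g=\langle g,\phi\rangle_+$. The level sets are preimages of half-spaces, so we may take $d=l+1$. Since

$$\langle g,\hat h-h(P)\rangle=(\hat J_k-J_P)(g)-(\hat J_k-J_P)(-g),$$

Lemma 3.1 gives $\|\hat h-h(P)\|\le R_{k,c}$. Hence the first assertions of Theorems 3.1 and 3.2 hold for $\hat h$.

For the converse, use Lemma 3.4 with $z_0=0$. Then $h(P)\to0$ and $\|h(P')\|=u\tau$, so the two balls are eventually disjoint if $(u-1)\tau>\varepsilon$. Optimize over $u$ and $\tau$ as before. In every dimension and for every $\varepsilon>0$, the best failure probability at resolution $(b_n)$ is

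$$\exp\{-(\kappa_p(\varepsilon/\rho)^p+o(1))\,r_n\},$$

and the trimmed mean attains it.

### 4.2 System identification

Let $Q((x,y),g)=(y-gx)^2$, with $g\in[-1,1]$ and $M=2x^2+2y^2$. The level sets are unions of two half-planes, so our upper bounds apply.

Suppose that $\psi(8\varepsilon/\rho)<1$. In Lemma 3.4, take

$$z_0=\sqrt{2\varepsilon}\,(1,-1),\qquad z_n=\sqrt{2\varepsilon/b_n}\,(1,1),\qquad\tau=8\varepsilon,\qquad u=9 .$$

The risk $J_P(g)$ tends uniformly to $2\varepsilon(1+g)^2$, so $\mathrm S(P,\varepsilon)\subseteq[-1,0)$ for large $n$. On that interval $J_{P'}\ge18\varepsilon$, while $J_{P'}(1)\le8\varepsilon$. The two solution sets are therefore disjoint.

Consequently, the optimal value of $-\ln\beta_n$ lies asymptotically between $\kappa_p$ and $9\cdot8^p$ times $(\varepsilon/\rho)^pr_n$. The proof of Theorem 3.2 then shows that $(1+p)/2$ is also the optimal exponent for the least squares loss.

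### 4.3 Maximum likelihood estimation

Consider fitting the density $ge^{-gx}$, with $g\in[1,2]$, to observations $x\ge0$. After adding a constant, the loss is $Q(x,g)=gx+\ln(2/g)$, and it is dominated by $M=2x+\ln2$. When the model is correct, Theorem 3.2 applies with $p=1$ and gives exponent one.

When the model may be misspecified, let $\psi((\ln2)/\rho)<1$ and $\varepsilon<\ln(4/3)$. In Lemma 3.4, take $z_0=0$, $\tau=1$, and $u=8$. Uniformly in $g$,

$$J_P(g)\to\ln(2/g),\qquad J_{P'}(g)\to4g+\ln(2/g).$$

For large $n$, we get $\mathrm S(P,\varepsilon)\subseteq(3/2,2]$ and $\mathrm S(P',1)\subseteq[1,3/2]$. So the optimal value of $-\ln\beta_n$ is again of order $r_n$, and trimmed maximum likelihood attains this order.

## 5 Conclusion

We studied decision policies that do not know the scale of their unbounded losses. Their accuracy on bounded losses limits their decay under heavy tails, and trimmed ERM reaches this limit with the exact constant. For exponential Orlicz expectations of order $p<1$, the exponent $p/(2+p)$ of [1] can be raised to $(1+p)/2$, and no policy can raise it further. Guarded ERM attains the corresponding limit for each class of finite VC-dimension and each distribution.
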